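# The Exact Trade-off between Walk Length and Depth in Walk Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell$-walk message passing neural networks (MPNNs) of Geerts correspond to second-order graph neural networks with $\ell-1$ matrix multiplications per layer. Longer walks separate no additional graphs, but they may save layers: $t$ rounds with walks of length $\ell$ can be simulated by $t\lceil\log_k\ell\rceil$ rounds with walks of length $k$. We show that this simulation cannot be shortened by a single round, for any $k$, $\ell$ and $t$, already on graphs with $32\ell t$ vertices. In particular, one more multiplication per layer can always halve the depth. More generally, we determine which sequences of walk lengths simulate one another, and all the ways in which the depth needed to separate two graphs can depend on $\ell$. On $n$-vertex graphs, the worst-case cost of the simulation is $\Theta(t\lceil\log_k\min(\ell,n/t)\rceil)$ rounds for $n\ge 64t$. For fixed $k$ and $n/t\to\infty$ we also obtain the leading constant.

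The exact lower bound extends to Weisfeiler-Leman tests of any fixed dimension (for $k=2$) and to arbitrary equivariant polynomial layers of degree $k$, on graphs whose size is still linear in $t$.

## 1 Introduction

The distinguishing power of graph neural networks (GNNs) is usually measured against the Weisfeiler-Leman tests. Standard MPNNs correspond to the one-dimensional test (Morris et al., 2019; Xu et al., 2019). Second-order GNNs with one matrix multiplication per layer reach the two-dimensional (folklore) test, 2-WL (Maron et al., 2019a). Maron et al. (2019b) asked what is gained by layers of higher degree.

Geerts (2020) answered this for layers that multiply $\ell$ matrices. He modelled them as $\ell$-walk MPNNs and showed that these match, round by round, the $\ell$-walk refinement $\mathsf W[\ell]$ of Lichter et al. (2019). One round of $\mathsf W[\ell]$ is subsumed by $\lceil\log_2\ell\rceil$ rounds of 2-WL, so the only possible gain is in depth. How large that gain can be was left open.

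Lichter et al. (2019) note that paths make the bound tight for one round. For $t$ rounds, this example needs about $\ell^t$ vertices, so it saves only $\mathcal O(\log n)$ rounds on $n$ vertices. It also loses the rounding: it does not tell us whether $t$ rounds of $\mathsf W[3]$ cost $2t$ rounds of 2-WL or only about $t\log_2 3$.

Results about large depth point in the opposite direction. Fürer (2001) constructed graphs on which 2-WL needs $\Omega(n)$ rounds, and on these graphs even unbounded walks need $\Omega(n)$ rounds (Lichter et al., 2019). Döring and Neuen (2026) recently proved that 2-WL always stabilises within $5(n-1)$ rounds. Long walks therefore improve the worst case over all $n$-vertex graphs by at most a constant factor. To our knowledge, the trade-off between these extremes has not been determined.

Our contributions are the following.

1. We allow the walk length to vary from round to round, and characterise when one sequence of lengths simulates another. For each sequence $(\ell_1,\dots,\ell_t)$, one pair of graphs with at most $32\sum_i\ell_i$ vertices defeats every sequence that does not simulate it (Theorem 5.5).

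2. We show that a function $f$ gives, for some pair of graphs and all $\ell$, the depth that $\ell$-walk MPNNs need to separate them if and only if $f(k)\le\lceil\log_k\ell\rceil f(\ell)$ for all $k,\ell\geq 2$ (Theorem 5.6). The known simulation is thus the only constraint.

3. We determine the trade-off on graphs of a given size (Theorem 5.7). This needs a new upper bound: whatever the walk length, $t$ rounds cost only $\mathcal O(t\log(n/t))$ rounds of 2-WL. The earlier results give $\mathcal O(\min(t\log n,n))$. An unbounded speed-up is possible at every depth $t=o(n)$.

4. We show that neither tensors of higher order nor general polynomial layers of degree $k$ save a layer in the worst case (Theorem 6.3). This settles the worst-case depth needed to simulate $\ell$-walk MPNNs by polynomial layers of lower degree.

Table 1 lists some instances.

| $t$ rounds of | simulated by | rounds needed | vertices in the example |
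|---|---|---|---|
| $\mathsf W[\ell]$ | $\mathsf W[k]$ | exactly $t\lceil\log_k\ell\rceil$ | $\le 32\ell t$ |
| $\mathsf W[k+1]$ | $\mathsf W[k]$ | exactly $2t$ | $\le 32(k+1)t$ |
| $\mathsf W[n]$, with $t=o(n)$ | 2-WL | $(1+o(1))\,t\log_2(n/t)$ | $\le n$ |
| $\mathsf W[\ell]$ | $d$-WL, $d\ge2$ | exactly $t\lceil\log_2\ell\rceil$ | $\mathcal O_d(\ell^3t)$ |
| $\mathsf W[\ell]$ | polynomial layers of degree $k$ | exactly $t\lceil\log_k\ell\rceil$ | $\mathcal O_k(\ell^3t)$ |

*Table 1: Worst-case cost of simulating walk MPNNs.*

Our graphs encode parity equations, following Cai et al. (1992), and we prove indistinguishability by bijections, as in Hella (1996). Layered parity systems were used for round lower bounds by Berkholz and Nordström (2016) and Grohe et al. (2023). What is new here is a system in which each level takes exactly one round of a prescribed walk length, and spare walk length cannot be carried over to the next level.

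**Organisation of the paper.** Section 2 fixes notation and Section 3 introduces schedules of walk lengths. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 treats higher-order and polynomial GNNs, and Section 7 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\{\!\{\ \}\!\}$ for multisets. Walk lengths $k,\ell$ are integers that are at least $2$.

**Labelled graphs.** A labelled graph is a finite set $V$ with a labelling $\eta$ of $V^2$. As usual, we require that $\eta(v,w)$ determines both $\eta(w,v)$ and whether $v=w$. For a vertex-labelled simple graph, $\eta(v,w)$ records the labels of $v$ and $w$ and whether they are equal, adjacent or neither.

We always compare two graphs $G$ and $H$ with equally many vertices. Their labellings are viewed as one function on $V(G)^2\sqcup V(H)^2$, to which the above requirements apply. A labelling *distinguishes* $G$ and $H$ if its multisets of values on the two parts differ.

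**Refinements of labellings.** We write $\eta\sqsubseteq\eta'$ if pairs with equal $\eta$-labels have equal $\eta'$-labels. One round of $\ell$-walk refinement replaces $\eta$ by
$$
(\mathsf W[\ell]\eta)(v,w):=\{\!\{(\eta(v,v_1),\eta(v_1,v_2),\dots,\eta(v_{\ell-1},w))\mid v_1,\dots,v_{\ell-1}\}\!\},
$$
where the $v_j$ range over the graph containing $v$ and $w$. This labelling refines $\eta$ and meets the same requirements. The case $\ell=2$ is 2-WL.

**Labellings and matrices.** If $G$ and $H$ have $n$ vertices each, every label has a block-diagonal indicator matrix of order $2n$. Let $\mathcal S(\eta)$ be the complex span of these matrices. It contains $I$ and is closed under conjugate transposition. Moreover, $\eta\sqsubseteq\eta'$ if and only if $\mathcal S(\eta)\supseteq\mathcal S(\eta')$.

For spaces $X,Y$ of matrices, $XY$ denotes the span of all products. For a space $X$ of block-diagonal matrices, $\overline X$ consists of the block-diagonal matrices that agree at any two positions in $V(G)^2\sqcup V(H)^2$ at which all members of $X$ agree. Products of indicator matrices count labelled walks, so
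$$
\mathcal S(\mathsf W[\ell]\eta)=\overline{\mathcal S(\eta)^\ell}.\tag{1}
$$

## 3 Walk MPNNs with schedules

A *schedule* is a sequence $\sigma=(\ell_1,\dots,\ell_t)$ of walk lengths. In round $i$, a *$\sigma$-walk MPNN* applies a message function to the label sequence of each walk of length $\ell_i$ from $v$ to $w$. It sums these messages and uses the sum to update the label of $(v,w)$. Put
$$
\eta_\sigma:=\mathsf W[\ell_t]\cdots\mathsf W[\ell_1]\eta .
$$

Geerts (2020, Propositions 4.1, 5.1 and 5.2) shows that $\eta_\sigma$ refines the output of every such network, and that on graphs of a fixed size some network computes an equivalent labelling. His statements concern constant schedules, but the proofs treat each round separately. We therefore work with $\eta_\sigma$, and say that $\sigma$ distinguishes two graphs if $\eta_\sigma$ does. Our lower bounds consequently hold for all feature dimensions and all message and update functions.

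Let $\mathsf{depth}_\ell(G,H)$ be the least number of rounds of $\mathsf W[\ell]$ that distinguish $G$ and $H$.

A schedule $\tau=(k_1,\dots,k_r)$ *covers* $\sigma$ if there are $0=r_0<r_1<\dots<r_t\le r$ with
$$
\prod_{r_{i-1}<j\le r_i}k_j\ \ge\ \ell_i\qquad\text{for all }i\in[t].
$$
For example, $(2,2)$ covers $(4)$ but not conversely, and neither of $(2,3)$ and $(3,2)$ covers the other. The constant schedule $(k,\dots,k)$ covers $\sigma$ precisely when it has at least $\sum_i\lceil\log_k\ell_i\rceil$ entries.

## 4 Upper bounds on the depth of walk MPNNs

The first bound is the argument of Lichter et al. (2019, Lemma 3), stated for schedules.

**Proposition 4.1.** *If $\tau$ covers $\sigma$, then $\eta_\tau\sqsubseteq\eta_\sigma$.*

*Proof.* By (1) and induction, rounds of lengths $k_1,\dots,k_j$ produce a space that contains $\overline{\mathcal S(\eta)^{k_1\cdots k_j}}$. Since $I\in\mathcal S(\eta)$, this space contains $\mathcal S(\mathsf W[\ell]\eta)$ whenever $\ell\le k_1\cdots k_j$. Apply this to each block of $\tau$ in turn, using that (1) is monotone in $\mathcal S(\eta)$. ∎

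We next show that on small graphs, long walks cannot be useful in many rounds. By a *$*$-algebra* we mean an algebra of complex matrices that contains $I$ and is closed under conjugate transposition. Such an algebra $A$ is a direct sum of blocks $A_u\cong M_{a_u}(\mathbb C)$. We use the potential
$$
\Phi(A):=\sum_u(2a_u-1)
$$
of Lichter et al. (2019). It is at most twice the order of the matrices.

For $x\ge1$, let $\mathrm{len}(x)$ be the least $j\ge1$ such that $Z^j$ is an algebra for every subspace $Z\subseteq M_y(\mathbb C)$ with $I\in Z$ and $y\le x$. Put $\mathrm{len}(0)=0$. Shitov (2019, Theorem 3) proved that
$$
\mathrm{len}(x)\le 2x\log_2x+4x.\tag{2}
$$

The next lemma replaces the order of the matrices by the increase in potential. The idea that a small extension of an algebra takes few rounds also appears, in a different form, in Döring and Neuen (2026).

**Lemma 4.2.** *Let $A\subseteq X\subseteq B$, where $A$ and $B$ are $*$-algebras and $X$ is a subspace that generates $B$. Then $\Delta:=\Phi(B)-\Phi(A)\ge0$, and $X^m=B$ for all $m\ge 2\,\mathrm{len}(2\Delta)+1$.*

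*Proof.* Let $A$ have $P$ blocks $A_u\cong M_{a_u}(\mathbb C)$, and let $B$ have $Q$ blocks $B_v\cong M_{b_v}(\mathbb C)$. Choose a minimal projection $e_u\in A_u$, and let $\mu_{uv}$ be the rank of its component in $M_{b_v}(\mathbb C)$. Then $b_v=\sum_u\mu_{uv}a_u$.

Form the bipartite multigraph with $\mu_{uv}$ edges between $u$ and $v$. It has no isolated nodes. If it has $K$ edges, then
$$
\Delta=2\sum_ua_u(\deg u-1)+P-Q\ \ge\ 2K-P-Q=\sum_{\text{nodes }w}(\deg w-1)\ \ge\ 0 .
$$
Hence at most $2\Delta$ edges meet a node of degree at least two. Every other edge $uv$ is a component by itself, and for such an edge $A_u=B_v$. Set these blocks aside.

Let $z$ be the sum of the identities of the remaining blocks of $A$, and let $e$ be the sum of their projections $e_u$. Then $z$ is central in $B$, $(I-z)B\subseteq A$, and $AeA=zA$. If $z=0$, then $A=X=B$ and we are done. Otherwise, $eBe$ is isomorphic to the direct sum of the algebras $M_{\deg v}(\mathbb C)$ over the remaining $v$. It is therefore a unital algebra of matrices of order at most $2\Delta$.

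Put $Y=AXA$. We have $YeY=Y(AeA)Y=zY^2$, and hence $(eYe)^j=eY^je$ for all $j\geq1$. So $eYe$ contains $e$ and generates $eBe$. For $j=\mathrm{len}(2\Delta)$ we obtain $eY^je=eBe$, and thus
$$
zB=A(eBe)A\subseteq Y^j\subseteq X^{2j+1}.
$$
Together with $(I-z)B\subseteq X$ and $I\in X$, this proves the lemma. ∎

**Proposition 4.3.** *Let $G$ and $H$ have at most $n$ vertices, and suppose that some schedule with $t\in[n]$ entries distinguishes them. Then, with $y=40n/t$,*
$$
\mathsf{depth}_k(G,H)\le t\,\bigl(1+\log_k(y\log_2y)\bigr).
$$

*Proof.* Put $A_0=\mathbb CI$ and $X_0=\mathcal S(\eta)$. Let $A_i$ be the algebra generated by $X_{i-1}$, and let $X_i=\overline{A_i}$. All these spaces are closed under conjugate transposition, and $A_{i-1}\subseteq X_{i-1}\subseteq A_i$. By (1), $\mathcal S(\eta_\sigma)\subseteq X_t$ for every schedule $\sigma$ with $t$ entries.

Let $\Delta_i=\Phi(A_i)-\Phi(A_{i-1})$ and $m_i=2\,\mathrm{len}(2\Delta_i)+2$. Then $\sum_i\Delta_i\le4n$. By Lemma 4.2 and (1), the schedule $(m_1,\dots,m_t)$ produces exactly the spaces $X_1,\dots,X_t$. It therefore distinguishes $G$ and $H$, and Proposition 4.1 gives
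$$
\mathsf{depth}_k(G,H)\le t+\sum_i\log_km_i .
$$
By (2), $m_i\le y_i\log_2y_i$ for $y_i=8(\Delta_i+1)$. The mean of the $y_i$ is at most $y$. The claim follows because $x\mapsto\log_k(x\log_2x)$ is increasing and concave for $x>1$. ∎

**Remark 4.4.** A recent preprint (arXiv:2612.41381) gives a linear bound on the length of matrix algebras. With $\mathrm{len}(x)\le\gamma x$, the same proof replaces $y\log_2y$ by $(16\gamma+2)n/t$. We do not rely on this below. □

## 5 Lower bounds on the depth of walk MPNNs

Fix $\sigma=(\ell_1,\dots,\ell_t)$ with $t\ge1$. We build a system of parity equations in $t$ levels. Level $i$ consists of chains of $\ell_i$ equations. Each equation says that two consecutive variables of its chain are equal, provided that the two ends of certain chains on level $i-1$ are equal. A round of $\mathsf W[\ell_i]$ thus advances by one level. The main work is to show that no progress on a level is possible before the level below is finished.

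### 5.1 Graphs from circuits

A *circuit* has finitely many *gates*, each with a level in $[t]$. A gate $g$ of level $i$ has length $\ell(g):=\ell_i$ and its own variables $g_0,\dots,g_{\ell(g)}$ over $\mathbb F_2$. We write $g^-=g_0$ and $g^+=g_{\ell(g)}$, and call the other variables *inner*.

The *links* of the circuit are the pairs $(g,j)$ with $j\in[\ell(g)]$, together with a root link $*$. Each link $e$ has a set $N(e)$ of *children*, subject to the following rules.

- If $g$ has level $i\ge2$ and $j<\ell(g)$, then $N(g,j)$ is a non-empty set of gates of level $i-1$. Otherwise $N(g,j)=\emptyset$.
- The sets $N(g,j)$ and $N(g,j+1)$ are disjoint.
- The set $N(*)$ consists of at least two gates of level $t$.

A *form* is an affine function of the variables. It *lies on* a set $Y$ if all its variables belong to $Y$. For $c\in\mathbb F_2$, the *link forms* are
$$
E_{(g,j)}=g_{j-1}+g_j+\sum_{h\in N(g,j)}(h^-+h^+),\qquad E_*=c+\sum_{h\in N(*)}(h^-+h^+).
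$$

For a link $e$, put
$$
L(e)=\{h^+\mid h\in N(e)\},\qquad R(e)=\bigcup_{h\in N(e)}\bigl(\{h^-\}\cup L(h,1)\bigr).
$$
The *bags* are $L(*)$, $R(*)$ and the sets
$$
B(g,j)=R(g,j)\cup\{g_j\}\cup L(g,j+1)\qquad(0<j<\ell(g)).
$$
The definitions directly give three properties.

- **(B1)** A bag contains at most one variable of each gate.
- **(B2)** An inner variable $g_j$ occurs only in $B(g,j)$. All other variables of that bag have lower level.
- **(B3)** A variable $h^-$ occurs only in bags $B(g,j)$ with $h\in N(g,j)$, or in $R(*)$ if $h\in N(*)$. Each such bag contains $L(h,1)$.

The graph $G_c$ has a vertex $(B,x)$, labelled $B$, for each bag $B$ and each assignment $x\in\mathbb F_2^B$. Vertices $(B,x)$ and $(B',y)$ are adjacent if $B\ne B'$, the assignments agree on $B\cap B'$, and every link form lying on $B\cup B'$ vanishes at $x\cup y$.

**Lemma 5.1.** *For every circuit, $\sigma$ distinguishes $G_0$ and $G_1$.*

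*Proof.* In $G_0$ the vertices $(B,0)$ are pairwise adjacent. Call a pair $((B,x),(B',y))$ of $G_1$ *$i$-good* if, after the first $i$ rounds of $\sigma$, it has the same label as $((B,0),(B',0))$ in $G_0$. The reverse of an $i$-good pair is $i$-good, and an $i$-good pair with $B\neq B'$ is adjacent.

We show by induction on $i\geq1$ that an $i$-good pair satisfies $x(g^-)=y(g^+)$ for every gate $g$ of level $i$ with $g^-\in B$ and $g^+\in B'$.

Put $B_0=B$, $B_{\ell_i}=B'$, and $B_j=B(g,j)$ in between. These bags are distinct by (B1). The label sequence of the walk through the vertices $(B_j,0)$ in $G_0$ must also occur for our pair in $G_1$. So there is a walk $(B_j,x_j)_j$ with $x_0=x$ and $x_{\ell_i}=y$ whose consecutive pairs are $(i-1)$-good.

The bag $B_{j-1}$ contains $g_{j-1}$ and $L(g,j)$, where we use (B3) for $j=1$. The bag $B_j$ contains $g_j$ and all $h^-$ with $h\in N(g,j)$. By adjacency, $E_{(g,j)}$ vanishes at $x_{j-1}\cup x_j$. Each of its terms $h^-+h^+$ vanishes as well, by the induction hypothesis for the reversed pair; for $i=1$ there are no such terms. Hence $x_{j-1}(g_{j-1})=x_j(g_j)$ for all $j$, which completes the induction.

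A $t$-good pair over $(R(*),L(*))$ would be adjacent and would give $E_*$ the value $1$, which is impossible. So some label of $G_0$ does not occur in $G_1$. ∎

### 5.2 Measuring progress

From now on, $E_*$ is taken with $c=1$. A *state* is a pair $s=(i,\lambda)$ with $i\in[t]$ and $1\le\lambda<\ell_i$. Informally, the levels below $i$ are finished, and on level $i$ distances up to $\lambda$ have been bridged.

In state $s$, a form $g_a+g_b$ with $a<b$ is *short* if

- $g$ has level less than $i$, or
- $g$ has level $i$ and $b-a\le\lambda$, or
- $g$ has level greater than $i$ and $(a,b)=(\ell(g)-1,\ell(g))$, so that the form is $E_{(g,\ell(g))}$.

A link form $E_e$ is *long* if $e$ has children and their level is at least $i$. Short and long forms are called *basic*. Let $U_s(Y)$ be the span of the basic forms that lie on $Y$.

For a walk length $k$, define
$$
s\cdot k=\begin{cases}(i,k\lambda)&\text{if }k\lambda<\ell_i,\\(i+1,1)&\text{if }k\lambda\ge\ell_i\text{ and }i<t,\end{cases}
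$$
and leave $s\cdot k$ undefined otherwise. We need three facts.

- **(S1)** If $(k_1,\dots,k_r)$ does not cover $\sigma$, then $(1,1)\cdot k_1\cdots k_r$, evaluated from left to right, is defined. Otherwise, the steps at which the levels are left would give $r_1<\dots<r_t$ as in the definition of covering.
- **(S2)** $U_s(Y)\subseteq U_{s\cdot k}(Y)$. Indeed, short forms stay short, and a form that ceases to be long becomes a sum of short forms on the same variables.
- **(S3)** If $h$ has level at least $i$, then a basic form involving $h$ either contains an inner variable of $h$ or is long with $h$ as a child. This holds because $h^-+h^+$ is not short.

A tuple $((B_j,x_j))_{j\in[d]}$ of $G_0$ is *$s$-similar* to a tuple of $G_1$ if the latter equals $((B_j,x_j+\delta|_{B_j}))_{j\in[d]}$ for some common zero $\delta$ of $U_s(B_1\cup\dots\cup B_d)$. A labelling of $d$-tuples *respects $s$* if $s$-similar tuples have equal labels. The *initial label* of a tuple lists the labels of all its pairs.

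We use the following fact from linear algebra.

- **(E)** An affine system is solvable if and only if every sum of its equations in which all unknowns cancel is a true equation.

**Lemma 5.2.** *(a) The initial labelling respects $(1,1)$.*

*(b) Suppose that a labelling of $d$-tuples respects $s$, and that $1\notin U_s(Y)$ for every union $Y$ of $d$ bags. Then it has the same multiset of values on $G_0$ and on $G_1$.*

*Proof.* (a) Adding $\delta$ preserves bags, equality of vertices and agreement on shared variables. In state $(1,1)$ every link form is basic. So if a link form lies on the bags of the tuple, its value at $z+\delta$ for $c=1$ equals its value at $z$ for $c=0$. Hence adjacency is preserved.

(b) For each sequence of $d$ bags, (E) gives a common zero $\delta$. Adding $\delta$ is a label-preserving bijection between the tuples over these bags. ∎

**Lemma 5.3.** *Distinct basic forms lying on a union $B\cup B'$ of two bags involve disjoint sets of gates. In particular, $1\notin U_s(B\cup B')$.*

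*Proof.* A basic form contains exactly two variables of each gate that it involves. By (B1), two such forms that involve a gate $h$ contain the same two variables of $h$. These variables determine the form, unless they are $h^-,h^+$ and $h$ has level at least $i$.

In that case, both forms are long with child $h$, by (S3). If $h$ has level $t$, both are $E_*$. Otherwise they are $E_{(g,j)}$ and $E_{(g',j')}$, with $g$ and $g'$ on the same level. If these links were distinct, the two bags would be $B(g,j)$ and $B(g',j')$ by (B2). Their union has only two variables on that level. Hence $\{g_{j-1},g_j\}=\{g'_{j'-1},g'_{j'}\}$, so the links are equal after all. ∎

### 5.3 Two gates per level

The *narrow circuit* has the gates $(i,b)$ with $i\in[t]$ and $b\in\mathbb Z_2$. For $i\ge2$ and $j<\ell_i$, the link $((i,b),j)$ has the single child $(i-1,b+j)$. Both gates of level $t$ are children of the root. There are at most $2\sum_i\ell_i$ bags, each with at most four variables. So $G_c$ has at most $32\sum_i\ell_i$ vertices.

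**Lemma 5.4.** *For the narrow circuit, if $\eta$ respects $s=(i,\lambda)$ and $s\cdot k$ is defined, then $\mathsf W[k]\eta$ respects $s\cdot k$.*

*Proof.* We first bound what can be derived along one walk.

*Claim.* Let $B_0,\dots,B_k$ be bags, let $\alpha_r$ be a linear form lying on $B_r$, and let $\varepsilon_r\in\mathbb F_2$. Suppose that
$$
\varphi_r:=\alpha_{r-1}+\alpha_r+\varepsilon_r\in U_s(B_{r-1}\cup B_r)\qquad\text{for all }r\in[k].
$$
Then $\varphi:=\sum_r\varphi_r=\alpha_0+\alpha_k+\sum_r\varepsilon_r$ belongs to $U_{s\cdot k}(B_0\cup B_k)$.

Write $\varphi_r$ as a sum of distinct basic forms lying on $B_{r-1}\cup B_r$, and call these forms *used in step $r$*. By Lemma 5.3, no variables cancel in this sum. Each gate therefore contributes zero or two variables to $\varphi_r$. By (B1), it contributes at most one to each $\alpha_r$. It follows that all $\alpha_r$ involve the same set $T$ of gates, and that used forms involve only gates in $T$. In particular, every $B_r$ contains a variable of every gate in $T$.

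For $g\in T$, picture a token that sits at time $r$ on the variable of $g$ in $\alpha_r$. If a form involving $g$ is used in step $r$, the token moves between that form's two variables of $g$. Otherwise it stays.

We show that *a used long form shares no gate with any different form used in any step.*

Suppose first that $E_*$ is used. Then $T$ contains both gates of level $t$, so every $B_r$ is $L(*)$ or $R(*)$. The assertion follows from Lemma 5.3.

Now suppose that $E_*$ is not used, and that some long form $E_{(g,j)}$ is. For this gate $g$, choose $j$ minimal, and let $h$ be the child of $(g,j)$. We make three observations.

1. By (B2), $B(g,j)$ occurs among the $B_r$, so all other gates in $T$ have lower level than $g$. Hence no used form has $g$ as a child. As $g$ has level greater than $i$, all used forms involving $g$ are link forms $E_{(g,j')}$. The token of $g$ moves in unit steps, so these $j'$ form an interval with least element $j$.

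2. Every $B_r$ contains a variable of $g$. By (B2), no $B_r$ contains an inner variable of $h$. By (S3), every used form involving $h$ is then some $E_{(g',j')}$ with child $h$. Here $g'$ belongs to $T$ and has the level of $g$, so $g'=g$.

3. The form $E_{(g,j+1)}$ is not used. Suppose that it were used in some step. One bag of that step is $B(g,j)$, and the other contains $g_{j+1}$. The gate $h$ is not a child of $(g,j+1)$, and no second form involving $g$ is used in this step. By observation 2, the token of $h$ stays. It sits on $h^-$, the variable of $h$ in $B(g,j)$, so the other bag contains $h^-$ too. By (B3), that bag is $B(g',j')$ with $h\in N(g',j')$. Since it contains $g_{j+1}$, (B2) forces $(g',j')=(g,j+1)$. This contradicts $h\notin N(g,j+1)$.

So $E_{(g,j)}$ is the only used form involving $g$ or $h$, which proves the assertion.

Consequently, a long form used an odd number of times keeps all its variables in $\varphi$. It therefore lies on $B_0\cup B_k$, and belongs to $U_{s\cdot k}(B_0\cup B_k)$ by (S2).

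For a gate $g\in T$ that is not involved in a used long form, the short forms used sum to $g_a+g_b$, where $g_a\in B_0$ and $g_b\in B_k$ are the first and last positions of its token. If $g$ has level $i$, then $|a-b|\le k\lambda$. If its level is greater, only one short form is available. If its level is smaller, all such forms are short. In each case $g_a+g_b$ is zero or short in state $s\cdot k$. This proves the claim.

Now take two pairs over bags $(B_0,B_k)$ that are $(s\cdot k)$-similar by means of $\delta$. Fix intermediate bags $B_1,\dots,B_{k-1}$, and put $\delta_0=\delta|_{B_0}$ and $\delta_k=\delta|_{B_k}$. We seek $\delta_r\in\mathbb F_2^{B_r}$ for $0<r<k$, with separate unknowns for each $r$, such that
$$
\alpha(\delta_{r-1})+\beta(\delta_r)+\varepsilon=0\tag{3}
$$
whenever $r\in[k]$, $\alpha$ and $\beta$ are linear forms on $B_{r-1}$ and $B_r$, and $\alpha+\beta+\varepsilon\in U_s(B_{r-1}\cup B_r)$.

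For each $r$, these equations are closed under addition. A sum of equations in which all unknowns cancel is therefore given by a sequence as in the claim, and it reads $\varphi(\delta)=0$. This is true by the claim, so (E) gives a solution.

Taking $\alpha=\beta$ in (3) shows that $\delta_{r-1}$ and $\delta_r$ agree on shared variables. By (3), their union is a common zero of $U_s(B_{r-1}\cup B_r)$. Adding $\delta_r$ to the $r$th vertex is thus a bijection between the walks over $B_0,\dots,B_k$ that join the first pair and those that join the second. Corresponding consecutive pairs are $s$-similar, so the bijection preserves label sequences. Ranging over all intermediate bags proves the lemma. ∎

**Theorem 5.5.** *For every schedule $\sigma=(\ell_1,\dots,\ell_t)$ with $t\ge1$, there are vertex-labelled simple graphs $G$ and $H$, with at most $32\sum_i\ell_i$ vertices each, such that a schedule $\tau$ distinguishes $G$ and $H$ if and only if $\tau$ covers $\sigma$. In particular,*
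$$
\mathsf{depth}_k(G,H)=\sum_{i=1}^t\lceil\log_k\ell_i\rceil\qquad\text{for every }k\ge2 .
$$

*Proof.* Take $G_0$ and $G_1$ for the narrow circuit. If $\tau$ covers $\sigma$, apply Lemma 5.1 and Proposition 4.1. Otherwise, $\eta_\tau$ respects some state, by (S1) and Lemmas 5.2(a) and 5.4. By Lemmas 5.2(b) and 5.3, it does not distinguish the graphs. ∎

For $\sigma=(\ell,\dots,\ell)$, this gives $\mathsf{depth}_\ell=t$ and $\mathsf{depth}_k=t\lceil\log_k\ell\rceil$. For $\sigma=(2,\dots,2)$, no walk length saves even one round. We can describe everything that occurs between these extremes.

**Theorem 5.6.** *Let $f:\{2,3,\dots\}\to\{1,2,\dots\}$. There are graphs with $\mathsf{depth}_\ell(G,H)=f(\ell)$ for all $\ell$ if and only if*
$$
f(k)\le\lceil\log_k\ell\rceil\,f(\ell)\qquad\text{for all }k,\ell\ge2 .
$$

*Proof.* Necessity follows from Proposition 4.1. Conversely, the condition for $k\ge\ell$ says that $f$ is non-increasing, so $f$ is constant from some $\ell^\circ$ on. For $2\le\ell\le\ell^\circ$, let $\sigma_\ell$ consist of $f(\ell)$ copies of $\ell$. Take narrow circuits for these schedules on disjoint sets of variables. Define $G_0$ and $G_1$ as before, from all their bags and link forms together.

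The proof of Lemma 5.1 shows that every $\sigma_\ell$ distinguishes these graphs. Suppose that $\tau$ covers no $\sigma_\ell$. Keep one state for each circuit, and let $U_s(Y)$ be spanned by the basic forms of all circuits that lie on $Y$. Lemmas 5.2 and 5.3 are unchanged. In the claim of Lemma 5.4, the only new case is a sequence of bags from more than one circuit. Then $T=\emptyset$, no form is used, and $\varphi=0$. So $\tau$ does not distinguish the graphs.

It follows that
$$
\mathsf{depth}_k(G_0,G_1)=\min_{2\le\ell\le\ell^\circ}f(\ell)\lceil\log_k\ell\rceil .
$$
Every term is at least $f(k)$, and the term with $\ell=\min(k,\ell^\circ)$ equals $f(k)$. ∎

We now take the size of the graphs into account. Let $\mathsf D_{k,\ell}(n,t)$ be the largest value of $\mathsf{depth}_k(G,H)$ over graphs with at most $n$ vertices and $\mathsf{depth}_\ell(G,H)\le t$.

**Theorem 5.7.** *Let $t\ge1$, $n\ge64t$ and $y=40n/t$. Then*
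$$
t\left\lceil\log_k\min\left(\ell,\left\lfloor\tfrac n{32t}\right\rfloor\right)\right\rceil\ \le\ \mathsf D_{k,\ell}(n,t)\ \le\ t\cdot\min\bigl(\lceil\log_k\ell\rceil,\ 1+\log_k(y\log_2y)\bigr).
$$
*Thus $\mathsf D_{k,\ell}(n,t)=\Theta(t\lceil\log_k\min(\ell,n/t)\rceil)$, with absolute constants. The bounds coincide for $n\ge32\ell t$. For fixed $k$, their ratio tends to $1$ as $n/t\to\infty$, uniformly in $\ell$.*

*Proof.* For the lower bound, apply Theorem 5.5 to $t$ copies of $\min(\ell,\lfloor n/(32t)\rfloor)$. The upper bound combines Propositions 4.1 and 4.3.

For $x=n/t\ge64$ we have $x\le\lfloor x/32\rfloor^7$ and $y\log_2y\le x^4$, which gives the order of growth. If $n\geq32\ell t$, the lower bound is already $t\lceil\log_k\ell\rceil$. Finally, for fixed $k$, both $\lceil\log_k\lfloor x/32\rfloor\rceil$ and $1+\log_k(y\log_2y)$ are $(1+o(1))\log_kx$. ∎

**Remark 5.8.** The vertex labels in Theorem 5.5 can be removed at the cost of one round. By Lemma 5.3 and (B1), the link forms lying on $B\cup B'$ have disjoint sets of variables, and each has a variable outside $B$. So the degree of $(B,x)$ depends on neither $x$ nor $c$.

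Let the graphs have $n$ vertices, and number the bags. Add $2n$ ordered new vertices. Join every vertex over the $b$th bag to the initial segment of new vertices that raises its degree to $n+b$. Then forget all labels.

The new vertices have degree at most $n$, so one round recovers the bags. By the proof of Lemma 5.1, $(2,\ell_1,\dots,\ell_t)$ distinguishes the graphs. Every distinguishing schedule must still cover $\sigma$. To see this, treat each new vertex as an empty bag with a label of its own. A walk through such a bag has $T=\emptyset$ in Lemma 5.4. □

## 6 Simulation of $\mathsf W[\ell]$ by higher-order and polynomial GNNs

One might hope to simulate long walks faster with tensors of higher order, or with polynomials other than matrix products. We show that this fails in the worst case.

### 6.1 General layers

A network of *order* $d\ge2$ labels $d$-tuples of vertices, starting from their initial labels. A *pattern* consists of a number $m\ge0$ and index tuples $I_1,\dots,I_b\in[d+m]^d$. Its *size* is $d+m$. Given the current labelling $\eta$, it assigns to $\mathbf v\in V^d$ the multiset
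$$
\{\!\{\bigl(\eta((\mathbf v,\mathbf w)_{I_1}),\dots,\eta((\mathbf v,\mathbf w)_{I_b})\bigr)\mid\mathbf w\in V^m\}\!\}.
$$
A *layer* computes the new label of $\mathbf v$ by an arbitrary function of its initial label, its current label and the multisets of finitely many patterns. The network distinguishes two graphs if its final multisets of labels differ.

For $k\geq2$, a layer has *reach at most $k$* if each of its patterns satisfies at least one of the following conditions.

- **(R1)** $m\le k-1$.
- **(R2)** At most $k$ unordered pairs of distinct indices occur together in some $I_j$.

A round of $\mathsf W[k]$ has reach at most $k$. A round of $d$-WL has $m=1$, and hence reach at most $2$, for every $d$.

Puny et al. (2023, Theorem 2.1 and its extension to several channels) show that the equivariant polynomials of degree at most $k$ on second-order tensors are spanned by contractions along multigraphs with at most $k$ edges and $2k+2$ nodes. Such a polynomial, combined with arbitrary entrywise functions, is thus a layer of order $2$ whose patterns satisfy (R2) and have size at most $2k+2$.

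### 6.2 A wider circuit

Fix a bound $p\geq2$ on the order and the pattern size. We give links so many children that $p$ bags cannot interfere with all of them. This is a unique-neighbour argument in the spirit of Berkholz and Nordström (2016) and Grohe et al. (2023). The children are chosen along lines over a finite field, as in the designs of Nisan and Wigderson (1994).

Let $\kappa=4p$ and $\hat\ell=\max_i\ell_i$. Choose a prime $q$ with $\kappa\hat\ell\le q\le2\kappa\hat\ell$, and put $\Omega=[\kappa]\times\mathbb Z_q$. For $x=(a,b)\in\Omega$ and $j\in[\hat\ell]$, let
$$
\Lambda(x,j)=\{(u,\ bu+(a-1)\hat\ell+j)\mid u\in[\kappa]\}\subseteq\Omega .
$$
Different pairs $(x,j)$ give different lines, so two of these sets share at most one point. For equal $x$ the lines are parallel, and the sets are disjoint.

The *wide circuit* has the gates $(i,x,y)$ with $i\in[t]$ and $x,y\in\Omega$. For $i\ge2$ and $j<\ell_i$, put
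$$
N((i,x,y),j)=\{(i-1,y,x')\mid x'\in\Lambda(x,j)\}.
$$
For one fixed choice of $x$ and $y$, put $N(*)=\{(t,y,x')\mid x'\in\Lambda(x,1)\}$. Each level has at most $4\kappa^4\hat\ell^2$ gates, and each bag has at most $(\kappa+1)^2$ variables. So $G_c$ has at most $2^{\mathcal O(p^2)}\hat\ell^3t$ vertices.

This circuit has two further properties.

- **(W1)** Distinct links share at most one child.
- **(W2)** If two children of a link $e$ belong to $\bigcup_{g\in N(e')}N(g,1)$, then $e=(g,1)$ for some $g\in N(e')$.

Property (W1) follows from the intersection property of the lines. For (W2), write $N(e')=\{(i,y,x')\mid x'\in\Lambda\}$. The union is then
$$
\{(i-1,x',y')\mid x'\in\Lambda,\ y'\in\Lambda(y,1)\}.
$$
If it contains two children of $e=((i,y'',x''),j)$, then $x''\in\Lambda$ and $|\Lambda(y'',j)\cap\Lambda(y,1)|\ge2$. Hence $(y'',j)=(y,1)$, as required.

The *left half* of $E_{(g,j)}$ consists of $g_{j-1}$ and the variables $h^+$ of the children. Its *right half* consists of $g_j$ and the variables $h^-$ of the children. The halves of $E_*$ are defined in the same way, without variables of $g$.

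**Lemma 6.1.** *In the wide circuit, a bag that contains $h^+$ for two children $h$ of a link $e$ contains the left half of $E_e$. A bag that contains $h^-$ for two children contains the right half.*

*Proof.* For $e=*$, the only such bags are $L(*)$ and $R(*)$. So let $e=(g,j)$. The second statement follows from (B3) and (W1), which force the bag to be $B(g,j)$.

For the first statement, consider all variables $h^+$ of the relevant level in the bag. There are two possibilities. They may form a set $L(g',j')$, with the bag being $B(g',j'-1)$. Then $(g',j')=e$ by (W1), and we are done. Or they may form a set $\bigcup_{g'\in N(e')}L(g',1)$, with the bag containing $R(e')$. Then (W2) gives $j=1$ and $g\in N(e')$, so the bag contains $g_0=g^-$ and $L(e)$. ∎

**Lemma 6.2.** *Fix a state $s$. Let $\mathcal C\subseteq\mathcal C'$ be sets of bags of the wide circuit, with $|\mathcal C'|\le p$. Let $\mathcal F$ be a set of basic forms lying on $\bigcup\mathcal C'$ whose sum lies on $\bigcup\mathcal C$. Then every long form in $\mathcal F$ lies on $\bigcup\mathcal C$. In particular, $1\notin U_s(\bigcup\mathcal C')$.*

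*Proof.* Let $E_e\in\mathcal F$ be long. Discard a child $h$ of $e$ if

1. it is a child of another long form in $\mathcal F$;
2. a bag of $\mathcal C'$ contains an inner variable of $h$;
3. a bag of $\mathcal C'$ contains $h^+$ but not the whole left half of $E_e$; or
4. a bag of $\mathcal C'$ contains $h^-$ but not the whole right half of $E_e$.

Every long form $E_{(g,j)}\in\mathcal F$ requires $B(g,j)\in\mathcal C'$, and the root shares no child with another link. By (W1), the first rule therefore discards at most $p-1$ children. Each of the other rules discards at most $p$, by (B2) and Lemma 6.1. Since $e$ has $4p$ children, some child $h$ remains.

By (S3) and the first two rules, no other member of $\mathcal F$ involves $h$. So $h^-$ and $h^+$ occur in the sum, and hence in bags of $\mathcal C$. By the last two rules, these bags contain both halves of $E_e$.

For the last statement, take $\mathcal C=\emptyset$. A constant sum then contains no long form, and short forms have no constant term. ∎

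**Theorem 6.3.** *For every schedule $\sigma=(\ell_1,\dots,\ell_t)$ with $t\geq1$ and every $p\ge2$, there are vertex-labelled simple graphs $G$ and $H$, with at most $2^{\mathcal O(p^2)}\hat\ell^3t$ vertices, such that:*

*(a) $\sigma$ distinguishes $G$ and $H$;*

*(b) if a network with order and pattern sizes at most $p$ distinguishes them, and its layers have reach at most $k_1,\dots,k_r$, then $(k_1,\dots,k_r)$ covers $\sigma$.*

*Proof.* Take $G_0$ and $G_1$ for the wide circuit. Part (a) is Lemma 5.1. For (b), we show that if a labelling respects $s=(i,\lambda)$ and $s\cdot k$ is defined, then the output of a layer of reach at most $k$ respects $s\cdot k$. Part (b) then follows from (S1), Lemma 5.2 and the last statement of Lemma 6.2.

Take two tuples over bags $B_1,\dots,B_d$ that are $(s\cdot k)$-similar by means of $\delta$, and put $Y=B_1\cup\dots\cup B_d$. By (S2), their initial labels agree and so do their current labels.

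Fix a pattern and bags $B_{d+1},\dots,B_{d+m}$. Call a basic form *visible* if it lies on the union of the bags indexed by some $I_j$. We claim that every sum of visible forms that lies on $Y$ belongs to $U_{s\cdot k}(Y)$.

We may assume that the summands are distinct. By Lemma 6.2 and (S2), the long ones belong to $U_{s\cdot k}(Y)$, so we remove them. For each gate $g$, regard the remaining summands $g_a+g_b$ as the edges of a graph on the variables of $g$. Its nodes of odd degree belong to $Y$. Its edge set therefore splits into cycles, which sum to zero, and paths with both ends in $Y$ and no interior node in $Y$.

Each such path has at most $k$ edges. Under (R1), its interior nodes come from the $m$ additional bags, each of which supplies at most one by (B1). Under (R2), every edge lies on two bags whose indices occur together in some $I_j$. By (B1), each such pair of indices supplies at most one edge.

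Let the path have ends $g_a$ and $g_b$. If $g$ has level $i$, then $|a-b|\le k\lambda$. If its level is greater, the path is the single short form of $g$. If its level is smaller, every form $g_a+g_b$ is short. So the sum of the path is short in state $s\cdot k$ and lies on $Y$. This proves the claim.

By the claim and (E), $\delta$ extends to an assignment $\delta'$ of $B_1\cup\dots\cup B_{d+m}$ at which all visible forms vanish. Adding $\delta'$ is a bijection between the tuples $\mathbf w$ over $B_{d+1},\dots,B_{d+m}$ in the two graphs. Under this bijection, the tuples selected by each $I_j$ are $s$-similar, and so have equal labels. Ranging over all choices of bags shows that the pattern gives the same multiset for our two tuples. This holds for every pattern, so their new labels agree. ∎

**Corollary 6.4.** *Fix $d,k\ge2$. For all $\ell\geq2$ and $t\ge1$, there are graphs with $\mathcal O(\ell^3t)$ vertices that $t$ rounds of an $\ell$-walk MPNN distinguish, but for which*

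- *$d$-WL needs exactly $t\lceil\log_2\ell\rceil$ rounds, and*
- *second-order GNNs with equivariant polynomial layers of degree at most $k$ and arbitrary entrywise functions need exactly $t\lceil\log_k\ell\rceil$ layers.*

*Proof.* For the lower bounds, apply Theorem 6.3 with $\sigma=(\ell,\dots,\ell)$ and $p=\max(d+1,2k+2)$. The upper bounds follow from Proposition 4.1. Indeed, $d$-WL subsumes 2-WL round by round. By (1), a polynomial layer of degree $k$ applied to one-hot encoded labels computes a round of $\mathsf W[k]$. ∎

## 7 Conclusion

We have determined how much depth longer walks can save. The simulation of $t$ rounds of an $\ell$-walk MPNN by $t\lceil\log_k\ell\rceil$ rounds of a $k$-walk MPNN is exactly optimal, and it is the only general relation between these depths. On $n$-vertex graphs, the worst-case gain grows with $\ell$ until $\ell$ is about $n/t$. Higher-order tensors and general polynomial layers do not shorten the simulation in the worst case.

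Our graphs for these stronger networks have size linear in the depth, but cubic in the walk length and exponential in $p^2$. We do not know whether the exact bound can be attained on graphs of size polynomial in $p$, $\ell$ and $t$.
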